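# Bounding the VC Dimension of Low-Rank Separators with One Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier on $n\times m$ images has much less capacity when its weight matrix has rank at most $k$. Wolf, Jhuang and Hazan bound the VC-dimension of these classifiers by $k(n+m)\log(k(n+m))$, for $k(n+m)\ge 100$. Their argument, like the later improvement of it, rests on Warren's theorem from real algebraic geometry.

We give a short direct proof. To every labeling of the data we attach a determinant, which is a polynomial of low degree, and we observe that these polynomials are linearly independent. Only calculus and linear algebra are used. The result is the stronger bound $5k(n+m)$, valid for all $k,n,m$.

## 1. Introduction

An image is a matrix $X\in\mathbb R^{n\times m}$, and a linear decision rule on images has the form $\operatorname{sign}(tr(WX^\top)+b)$. When $W$ is unconstrained, the VC-dimension of these rules is $nm+1$, and the proof is an exercise in linear dependence.

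A matrix of rank at most $k$ factors as $W=UV^\top$, where $U$ and $V$ together have only $k(n+m)$ entries. One expects the capacity to drop accordingly. The decision values, however, are quadratic in these entries, so the exercise no longer applies. Previous work crosses this gap with Warren's theorem on the sign patterns of polynomials, and nearly all the difficulty lies in that theorem.

In this work we bring the problem back to linear dependence. For each labeling we select one separator by maximizing the product of the absolute decision values, damped by a Gaussian. All the selected separators solve the same equation. Subtracting two copies of that equation produces a singular matrix, and its determinant distinguishes one selected separator from all the others.

### 1.1. Related Work

Wolf *et al.* [10] introduce low-rank SVM and derive the bound above, their Theorem 2, from the theorem of Warren [9]. The latter says that $d\ge q$ polynomials of degree at most $h$ in $q$ real variables have at most $(4edh/q)^q$ sign patterns. Anthony and Bartlett [1] give a textbook treatment of such bounds.

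Khavari and Rabusseau [5] apply Warren's theorem to tensor networks. For matrix classifiers without an offset they obtain $10k(n+m)$, and they show that this order is tight. The removal of the logarithm is therefore not new here.

Rónyai *et al.* [7] count the *zero* patterns of polynomials by choosing a witness for each pattern and constructing linearly independent polynomials. We follow their plan. Their polynomials are products that detect which of the given polynomials vanish. At our witnesses none vanishes, so another construction is needed.

Breiding *et al.* [3], adapting work of Cummings, Hauenstein, Hong and Smyth, find a critical point of a damped product of polynomials in every region of an arrangement. They bound the number of critical points by a theorem of Catanese *et al.* [4]. Our choice of witnesses is a variant of theirs.

Becker *et al.* [2] study the multivariate Bezoutian, a classical determinant of divided differences that vanishes at all but one of the simple solutions of a system. Our determinant is of this kind. Our contribution is to apply it to a logarithmic gradient, where each denominator comes with a rank-one matrix. This keeps the degree low enough for a dimension count to finish the proof.

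## 2. VC dim of rank-$k$ separators

Let $\mathcal H_k$ consist of the functions $\operatorname{sign}(tr(WX^\top)+b)$ on $\mathbb R^{n\times m}$ with $\operatorname{rank}(W)\le k$ and $b\in\mathbb R$. A finite set is *shattered* if each of its labelings by $\pm1$ comes from a member of $\mathcal H_k$. The VC-dimension is the largest size of a shattered set. Either convention for $\operatorname{sign}(0)$ may be used, since on a finite set a small shift of $b$ makes all decision values nonzero and keeps the labels.

A vector $y\in\{-1,1\}^d$ is a *sign pattern* of real polynomials $f_1,\dots,f_d$ if some point $z$ satisfies $y_if_i(z)>0$ for all $i$. As in [10], we first pass from labelings to sign patterns.

**Claim 1.** *If $\mathcal H_k$ shatters $d+1$ matrices, then some $d$ polynomials of degree at most 2 in $k(n+m)$ variables have all $2^d$ sign patterns.*

**Proof:** Let $X_0,\dots,X_d$ be shattered. For $U\in\mathbb R^{n\times k}$ and $V\in\mathbb R^{m\times k}$ put
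$$f_i(U,V)=1+tr\big(UV^\top(X_i-X_0)^\top\big),\qquad i=1,\dots,d.$$
Given $y\in\{-1,1\}^d$, take a separator $(W,b)$ with nonzero decision values that labels $X_0$ by $+1$ and $X_i$ by $y_i$. Scale it so that $tr(WX_0^\top)+b=1$, and write $W=UV^\top$. Then $f_i(U,V)=tr(WX_i^\top)+b$, which has sign $y_i$. □

To count sign patterns we use one standard fact of calculus, the equal-dimension case of Sard's lemma [8]: *if $\Omega\subseteq\mathbb R^q$ is open and $G:\Omega\to\mathbb R^q$ is continuously differentiable, then for almost every $c\in\mathbb R^q$ the Jacobian matrix $DG(p)$ is invertible at every solution of $G(p)=c$.*

**Theorem 1 (Sign patterns of quadratics).** *Real polynomials $f_1,\dots,f_d$ of degree at most 2 in $q$ variables have at most $\binom{2d+q}{q}$ sign patterns.*

**Proof:** Let $F=f_1\cdots f_d$. On the open set $\Omega=\{z\in\mathbb R^q: F(z)\ne0\}$ define
$$G(z)=\sum_{i=1}^d\frac{\nabla f_i(z)}{f_i(z)}-z,$$
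and fix a vector $c$ as in Sard's lemma.

*Step 1: a witness for each pattern.* Let $y$ be a sign pattern. The function
$$\phi(z)=|F(z)|\,e^{-\|z+c\|^2/2}$$
tends to zero at infinity, and is positive somewhere on the closed set $\{z: y_if_i(z)\ge0\text{ for all }i\}$. It therefore attains a positive maximum on this set. Choose a maximizer $p$ and call it the *witness* of $y$.

Since $F(p)\ne0$, all the inequalities are strict at $p$. Thus distinct patterns have distinct witnesses, and $p$ is a local maximum of $\log\phi$. As $\nabla\log\phi=G-c$, every witness satisfies $G(p)=c$.

*Step 2: a matrix that is singular at the other witnesses.* Fix a witness $p$. Let $A_i$ be the constant Hessian of $f_i$, and let $r_i(z)=\nabla f_i\big(\frac{z+p}2\big)/f_i(p)$. Because $f_i$ has degree at most 2,
$$\nabla f_i(z)-\nabla f_i(p)=A_i(z-p),\qquad \frac{f_i(z)}{f_i(p)}-1=r_i(z)^\top(z-p). \tag{1}$$
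For $z\in\Omega$, substitute these into the identity
$$\frac{\nabla f_i(z)}{f_i(z)}-\frac{\nabla f_i(p)}{f_i(p)}=\frac{\nabla f_i(z)-\nabla f_i(p)}{f_i(p)}-\frac{\nabla f_i(z)}{f_i(z)}\left(\frac{f_i(z)}{f_i(p)}-1\right)$$
and sum over $i$. With the constant matrix $B=\sum_i A_i/f_i(p)-I$, we get
$$G(z)-G(p)=K_p(z)(z-p),\qquad K_p(z)=B-\sum_{i=1}^d\frac{\nabla f_i(z)\,r_i(z)^\top}{f_i(z)}. \tag{2}$$
Since $K_p$ is continuous, Eq. 2 gives $K_p(p)=DG(p)$, which is invertible by the choice of $c$. At any other witness $z$ it gives $K_p(z)(z-p)=0$, so $K_p(z)$ is singular.

*Step 3: the dimension count.* Define the polynomial
$$Q_p(z)=\det\begin{pmatrix}
B&\nabla f_1(z)&\cdots&\nabla f_d(z)\\
r_1(z)^\top&f_1(z)&&0\\
\vdots&&\ddots&\\
r_d(z)^\top&0&&f_d(z)
\end{pmatrix}. \tag{3}$$
The entries of the four blocks have degrees at most $0,1,1,2$. A term of the determinant with $j$ entries from the lower right block has $d-j$ entries from each off-diagonal block. Its degree is at most $2j+2(d-j)$, so $\deg Q_p\le 2d$.

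Taking the Schur complement of the lower right block gives $Q_p=F\det K_p$ on $\Omega$. By Step 2, $Q_p$ is nonzero at $p$ and zero at every other witness. The polynomials $Q_p$, one for each sign pattern, are therefore linearly independent. They lie in the space of polynomials of degree at most $2d$ in $q$ variables, which has dimension $\binom{2d+q}{q}$. □

**Theorem 2 (VC-dim of $\mathcal H_k$).** *For all $k,n,m\ge1$, the VC-dimension of $\mathcal H_k$ is at most $5k(n+m)$. In particular, it is less than $k(n+m)\log_2(k(n+m))$ whenever $k(n+m)>32$.*

**Proof:** Let $q=k(n+m)$. If $5q+1$ matrices were shattered, Claim 1 and Theorem 1 with $d=5q$ would give
$$32^q\le\binom{11q}{q}\le(11e)^q<30^q,$$
a contradiction. □

### 2.1. Range of the bound

Write $q=k(n+m)$. The proof in [10] assumes $q\ge100$ in its last line. Its logarithm is to base 2, since the number of patterns is compared with $2^d$. Theorem 2 covers that whole range.

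In fact Theorem 2 is stronger than anything that argument can give, whatever the base. We have $8et>2^t$ for $1\le t\le7$, so Warren's estimate for quadratics can exclude the shattering of $d$ points only when $d>7q$.

The logarithmic form does need a size restriction: for $k=n=m=1$ the VC-dimension is $2=q\log_2q$. For $3\le q\le32$ it follows from the unconstrained bound $nm+1\le q^2/(4k^2)+1$, provided that $k\ge2$ or $q\le15$. For $k=1$ and $16\le q\le32$, which lies outside the range treated in [10], we claim only the bound $5q$.

## 3. Comparison with earlier proofs

The arguments in [10] and [5] are brief because they quote Warren's theorem, so the comparison must include a proof of that theorem. The standard route [9, 1] has three stages:

1. Perturb the polynomials so that the zero sets of all subfamilies meet regularly.
2. Bound the number of regions, by a topological argument, in terms of the connected components of these intersections.
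3. Bound the components of each intersection by an argument that ends in Bézout's theorem.

The route of Pollack and Roy [6] relies on the Oleinik–Petrovsky–Thom–Milnor bound for real varieties. The route through [3, 4] counts complex critical points by intersection theory.

Our proof keeps a single use of Sard's lemma, to choose the vector $c$. That lemma supplies no bound on the number of solutions, and all the counting is done by Eq. 3. Connected components, complex solutions and Bézout's theorem do not appear.

The determinant also gives more than a direct appeal to Bézout's theorem would. Clearing denominators in $G(z)=c$ yields $q$ equations of degree up to $2d+1$, and hence the count $(2d+1)^q$. At $d=q\log_2q$ this exceeds $2^d=q^q$, so it does not prove the theorem. In Eq. 2 each $1/f_i$ multiplies a matrix of rank at most one, which is why a single factor $F$ clears all the denominators of the determinant.

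## 4. Extensions

Nothing further is needed for matrices. The same argument, however, applies in any degree.

**Proposition 1.** *Let $h\ge2$. Any $d$ real polynomials of degree at most $h$ in $q$ variables have at most $\binom{dh+q(h-1)}{q}$ sign patterns. For $d\ge q$ this is less than $(2edh/q)^q$.*

**Proof:** Step 1 is unchanged. Expanding in powers of $z-p$ gives Eq. 1 with a polynomial matrix $A_i(z)$ of degree at most $h-2$ and a polynomial vector $r_i(z)$ of degree at most $h-1$. Step 2 then holds with $B$ depending on $z$.

The degree bound for each entry in Eq. 3 rises by $h-2$, so
$$\deg Q_p\le 2d+(q+d)(h-2)=dh+q(h-2).$$
Linear independence gives the first assertion. The second follows from $\binom{a}{q}\le(ea/q)^q$ and $dh+q(h-1)<2dh$. □

Proposition 1 implies Warren's bound as quoted in Sec. 1.1. The case $h=1$ follows by treating linear polynomials as quadratics.

## 5. Conclusions

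We proved that separators of rank at most $k$ have VC-dimension at most $5k(n+m)$, which implies the bound of Wolf, Jhuang and Hazan throughout their range. The proof consists of one maximization, one difference identity and one determinant. As with unconstrained hyperplanes, the capacity is bounded by counting linearly independent vectors.
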